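# A complexity dichotomy for personnel rostering with a prescribed number of working days

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smet, Brucker, De Causmaecker and Vanden Berghe (2016) gave a polynomial time algorithm for rostering with ranged demand, domain constraints, preferences, an exact number of working days per employee, and counters on pairwise disjoint sets of days. This paper replaces the counters by arbitrary *contracts*: collections of hard and soft constraints on one employee that fix the number of working days. The problem remains polynomially solvable if the contracts satisfy the exchange inequality of valuated matroids, can be evaluated efficiently, and each come with one admissible pattern. Every contract that violates the inequality makes the problem NP-complete when the number of shifts is part of the input. This holds even if the contract and the scheduling period are fixed, all employees hold that contract, and there are no preferences. A second dichotomy concerns a fixed set of shifts and a common finite list of forbidden and penalised sequences that satisfies a mixing condition. With preferences, ranged demand and prescribed numbers of working days, the problem is NP-hard unless the list forbids nothing and its penalties reduce to preferences.

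*Keywords:* Personnel rostering, Computational complexity, Polynomial time algorithms, Valuated matroids

## 1. Introduction

The complexity of personnel rostering has mainly been determined one model at a time. Organisations, however, use a large variety of rules, and a result for one rule says little about the next. A criterion that applies to all rules would show how far the known efficient algorithms can be extended.

Several particular models are known to be hard. Lau (1996) and den Hartog, Hoogeveen, and van der Zanden (2023) treat forbidden shift sequences, and Osogami and Imai (2000) treat counters on shift types. A list colouring result of Dror, Finke, Gravier, and Kubiak (1999) covers workload limits combined with a ban on consecutive working days. De Haan, Narodytska, and Walsh (2012) prove hardness for certain stretch and sliding window constraints. Nießen and Paschmanns (2024) classify the combinations of bounds on total and consecutive days for one shift and identical employees without preferences.

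Polynomially solvable cases were identified by Brucker, Qu, and Burke (2011) and by Smet et al. (2016). The most general result of the latter, their Theorem 5, allows individual preferences, domains and numbers of working days, together with counters on pairwise disjoint sets of days. They point to overlapping sets as the limitation of their method. They also propose that easy and hard problems are separated by whether constraints refer to days or to shifts.

The present paper extends that theorem and proves that the extension is maximal among constraints on individual employees, unless P = NP. Table 1 summarises the results.

**Table 1.** Extensions of the base model with an exact number of days worked.

| | Added constraints | Polynomially solvable | NP-hard |
|---|---|---|---|
| Smet et al. (2016), Theorem 5 | Counters on day sets | Disjoint sets | Not addressed |
| Theorem 1 | Any contract, hard or soft | Exchangeable contracts¹ | Every other contract² |
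| Theorem 2 | Counters on day sets | Cross-free families, with convex penalties | Every other family, for suitable bounds² |
| Theorem 3 | Any mixing rule on sequences, fixed shifts | Trivial rules | Every other mixing rule³ |

¹ Given by an evaluation procedure and one admissible pattern. ² The number of shifts is part of the input. ³ With preferences and ranged demand.

The algorithm in Theorem 1 is an application of valuated matroid intersection (Murota, 1996). The main contribution is the proof that all remaining cases are hard, in Theorems 1 and 3.

Exchange properties mark similar boundaries elsewhere. Gul and Stacchetti (1999) show that gross substitutes form a maximal class for the existence of market equilibria. Feder (2001) shows that, given constants, a relation that is not a delta-matroid makes Boolean constraint problems with two occurrences per variable as hard as unrestricted ones. His setting allows constraints to be connected arbitrarily and has no penalties, whereas employees interact only by covering the same shift on the same day.

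Section 2 defines the model. Section 3 classifies general contracts, Section 4 specialises the result to counters, and Section 5 classifies successions and series. Section 6 lists open questions.

## 2. Personnel rostering problems

Let $E=\{1,\dots,e\}$ be the employees, $T=\{1,\dots,t\}$ the days and $S=\{1,\dots,s\}$ the shifts. The binary variable $x_{ijk}$ indicates that employee $i$ works shift $k$ on day $j$, at a rational preference cost $c_{ijk}$. The base model is problem $\mathcal P_2$ of Smet et al. (2016).

$$\mathcal P_{\rm base}:\quad \min \sum_{i\in E}\sum_{j\in T}\sum_{k\in S}c_{ijk}x_{ijk} \tag{1}$$

$$\sum_{k\in S}x_{ijk}\le 1\qquad \forall\, i\in E,\ j\in T \tag{2}$$

$$d^l_{jk}\le \sum_{i\in E}x_{ijk}\le d^u_{jk}\qquad \forall\, j\in T,\ k\in S \tag{3}$$

$$\sum_{j\in T}\sum_{k\in S}x_{ijk}=a_i\qquad \forall\, i\in E \tag{4}$$

$$x_{ijk}=0\qquad \forall\, i\in E,\ j\in T,\ k\notin \bar S_{ij} \tag{5}$$

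Constraints (2) allow at most one shift per day. Constraints (3) express the demand, which is *exact* if $d^l=d^u$. Constraints (4) prescribe the number of days worked, and constraints (5) restrict employees to their domains $\bar S_{ij}$. All bounds are integers.

Each shift belongs to a *class* from a set $K$, such as early, late or night. Shifts of one class may differ in qualification or location, and $K=S$ is allowed. A *slot* is an element of $T\times K$. A *pattern* is a set of slots with at most one slot per day. A roster gives each employee $i$ a pattern $X_i$.

A *contract* is a function $f$ from sets of slots to $\mathbb Z\cup\{\infty\}$. Sets of finite value are *admissible*. It is required that an admissible set exists and that all admissible sets are patterns of the same size. Infinite values represent hard constraints and finite values represent penalties. A contract is *hard* if it takes only the values $0$ and $\infty$.

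A set function $f$ is *exchangeable* if, for all $X,Y$ of finite value and every $p\in X\setminus Y$, there is a $q\in Y\setminus X$ with

$$f(X)+f(Y)\ \ge\ f(X-p+q)+f(Y+p-q). \tag{6}$$

Up to sign, these functions are the valuated matroids of Dress and Wenzel (1992). A hard contract is exchangeable exactly when its admissible patterns are the bases of a matroid.

All reductions start from the NP-complete *three-dimensional matching* problem, 3DM (Garey & Johnson, 1979). An instance consists of disjoint sets $U_1,U_2,U_3$ of equal size and triples $M\subseteq U_1\times U_2\times U_3$. It asks for a perfect matching, that is, a set of triples covering every element exactly once. The number $\deg(u)$ of triples containing an element $u$ is assumed to be positive.

## 3. General contracts

### 3.1. Multiple shifts, varying demand (range), number of days worked (exact), domain constraints, contracts, optimise preferences and penalties

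Let employee $i$ hold a contract $f_i$ whose admissible patterns have size $a_i$. Problem $\mathcal P_{\rm con}$ is obtained by adding $\sum_i f_i(X_i)$ to objective (1). A roster is feasible only if this sum is finite.

Three published results are needed.

* **(R1)** Given two exchangeable functions on one ground set, each with an evaluation oracle and one set of finite value, their sum can be minimised, or shown to be infinite everywhere, in polynomial time (Murota, 1996).
* **(R2)** A set function $f$ that is not infinite everywhere is exchangeable if and only if, for every linear function $\ell$, the minimisers of $f-\ell$ are the bases of a matroid (Murota, 2003, Theorem 6.30).
* **(R3)** A non-empty family of sets of equal size is the family of bases of a matroid if and only if every edge of the convex hull of its incidence vectors joins sets $X,Y$ with $|X\setminus Y|=1$ (Gelfand, Goresky, MacPherson, & Serganova, 1987).

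Here and below, linear and affine functions of a set are functions of its incidence vector.

**Lemma 1.** *If a contract $f$ is not exchangeable, there are admissible patterns $X,Y$ with $|X\setminus Y|\ge2$ and an affine function $\ell$ such that $f\ge\ell$, with equality exactly at $X$ and $Y$.*

**Proof.** By (R2) and (R3), there is a linear $\ell_0$ such that the convex hull of the minimisers of $f-\ell_0$ has an edge $XY$ with $|X\setminus Y|\ge 2$. Add to $\ell_0$ a small positive multiple of a linear function that is maximised over this hull exactly on that edge. Then $X$ and $Y$ are the only minimisers. Adding a constant makes the minimum zero. □

**Theorem 1.**

*(a) Problem $\mathcal P_{\rm con}$ can be solved in polynomial time if every contract is exchangeable and is given by a polynomial time evaluation procedure and one admissible pattern.*

*(b) Fix $T$, $K$ and any contract $f$ that is not exchangeable, and let the employees and shifts be part of the input. Deciding whether $\mathcal P_{\rm con}$ has a roster within a given cost is NP-complete, even if all employees hold $f$, demand is exact and all preference costs are zero. If $f$ is hard, deciding feasibility is NP-complete.*

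The reduction for (b) has one employee per triple and uses the demand to leave only two patterns. De Haan et al. (2012, Theorem 3) do this for one particular sliding window constraint. Lemma 1 makes it possible for every non-exchangeable contract.

**Proof.** (a) Regard a roster as a set $Z\subseteq E\times T\times S$ of assignments. Define two functions.

* $h_1(Z)$ is the preference cost plus $\sum_i f_i(X_i)$ if $Z$ satisfies (2), and $\infty$ otherwise.
* $h_2(Z)$ is $0$ if $|Z|=\sum_i a_i$ and $Z$ satisfies (3) and (5), and $\infty$ otherwise.

The problem is to minimise $h_1+h_2$.

To verify (6) for $h_1$, take $Z,Z'$ of finite value, with patterns $X_i$ and $X_i'$. Let $z\in Z\setminus Z'$ assign employee $i$ to slot $p$. If $p\in X_i'$, swap $z$ with the assignment of $i$ to $p$ in $Z'$, which changes no pattern. Otherwise, apply (6) to $f_i$, $X_i$, $X_i'$ and $p$, and swap $z$ with the assignment of $i$ to the resulting slot $q$ in $Z'$. In both cases the combined preference cost is unchanged and the combined penalty does not increase.

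For $h_2$, let $z\in Z\setminus Z'$ concern the pair $(j,k)$. If $Z'\setminus Z$ contains an assignment for $(j,k)$, swap the two. Otherwise $Z$ has more assignments for $(j,k)$ than $Z'$. Since $|Z|=|Z'|$, the set $Z'$ has more assignments than $Z$ for another pair. Swap $z$ with an element of $Z'\setminus Z$ for that pair. Each new count lies between the two old counts, so (3) still holds, as does (5).

The given patterns provide a set of finite $h_1$-value. For $h_2$, choose for each $(j,k)$ a count that satisfies (3) and does not exceed the number of available employees, such that the counts add up to $\sum_i a_i$. This can be done greedily, and the instance is infeasible if it fails. Now (R1) applies.

(b) Membership in NP is clear. Take $X,Y,\ell$ from Lemma 1. Choose distinct slots $p_1,p_2\in X\setminus Y$ and a slot $p_3\in Y\setminus X$.

Given a 3DM instance with $|U_r|=n$, create one employee per triple, so that $e=|M|\ge n$. Each shift is created for one slot. It has the class of that slot, and zero demand except on the day of that slot.

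* For $r\in\{1,2,3\}$ and $u\in U_r$, create a shift for $p_r$, open only to the employees whose triple contains $u$. Its demand is $1$ for $r=1,2$, and $\deg(u)-1$ for $r=3$.
* For every other slot $p$, create one shift open to everyone, with demand $n[p\in X]+(e-n)[p\in Y]$.

The cost bound is $C=nf(X)+(e-n)f(Y)$.

In any roster satisfying (2), (3) and (5), every slot $p$, including $p_1,p_2,p_3$, is worked by exactly $n[p\in X]+(e-n)[p\in Y]$ employees. Since $\ell$ is affine,

$$\sum_{i\in E}\ell(X_i)=n\,\ell(X)+(e-n)\,\ell(Y)=C. \tag{7}$$

Moreover, the employees with pattern $X$ have pairwise disjoint triples. For $u\in U_1\cup U_2$, the shift of $u$ has demand one. For $u\in U_3$, all but one of the employees containing $u$ work the slot $p_3\notin X$.

By (7) and Lemma 1, the cost is at most $C$ only if every employee has pattern $X$ or $Y$. Exactly $n$ employees work $p_1$, so these have pattern $X$ and form a perfect matching. Conversely, giving $X$ to a perfect matching and $Y$ to all other employees meets every demand at cost $C$. If $f$ is hard, then $C=0$ and the question is one of feasibility. □

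Counters on disjoint day sets define exchangeable contracts, by the argument used for $h_2$. Part (a) therefore contains Theorem 5 of Smet et al. (2016).

Part (b) reduces a hardness proof to finding two patterns that violate (6). Consider a single week with five working days, at most four of them consecutive. The pairs of days-off $\{1,6\}$ and $\{2,7\}$ are allowed. Every exchange between them produces $\{1,2\}$ or $\{1,7\}$, neither of which is allowed. Feasibility under this contract is thus NP-complete.

### 3.2. Fixed shifts and nearly feasible rosters

If both $t$ and $s$ are fixed, dynamic programming over the $(e+1)^{ts}$ coverage vectors solves $\mathcal P_{\rm con}$ in polynomial time. Theorem 1(b) lets $s$ grow. The same contracts are hard when $t$ grows instead.

**Corollary 1.** *Fix a non-exchangeable contract $f$ on $T\times K$. Let $S=K$, and let the scheduling period consist of copies of $T$. Suppose that each employee either holds $f$ on one copy and is otherwise off, or works exactly one day subject to domain constraints. The decision problem is NP-complete, even with all demands equal to one and no preferences.*

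**Proof.** Give the employee of each triple a separate copy of $T$. In the proof of Theorem 1(b), the shifts created for a slot $p$ partition the triples into groups $G$ with demands $d_G\le|G|$. For each such group, add $|G|-d_G$ one-day employees who may only work slot $p$ in the copies belonging to $G$. These $|G|$ slots can each be covered exactly once if and only if exactly $d_G$ employees of $G$ work $p$. The two instances are therefore equivalent. □

**Corollary 2.** *For every fixed hard contract that is not exchangeable, there is an $\varepsilon>0$ with the following property. In the setting of Theorem 1(b), it is NP-hard to distinguish feasible instances from those in which every roster satisfying (2), (3) and (5) violates the contracts of more than $\varepsilon e$ employees.*

**Proof.** Petrank (1994) proved that, for some constants $\Delta$ and $\eta>0$, it is NP-hard to distinguish 3DM instances of maximum degree $\Delta$ that have a perfect matching from those without $(1-\eta)n$ disjoint triples. Apply the reduction of Theorem 1(b).

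Choose constants $\gamma,\Gamma>0$ such that $|\ell|\le\Gamma$ on all patterns and $\ell\le-\gamma$ on admissible patterns other than $X$ and $Y$. Suppose $b$ employees have inadmissible patterns. By (7) with $C=0$, at most $b\Gamma/\gamma$ others have a pattern different from $X$ and $Y$. At least $n-b(1+\Gamma/\gamma)$ of the employees working $p_1$ then have pattern $X$, and their triples are disjoint. Since $e\le\Delta n$, the value $\varepsilon=\eta/(\Delta(1+\Gamma/\gamma))$ suffices. □

### 3.3. Day-level and shift-level constraints

The next lemma describes exchangeable contracts in rostering terms. Let $T(X)$ be the set of days worked in pattern $X$.

**Lemma 2.** *A contract $f$ is exchangeable if and only if there are an exchangeable function $g$ on sets of days and numbers $b_p\in\mathbb Z\cup\{\infty\}$ such that, for all patterns $X$,*

$$f(X)=g(T(X))+\sum_{p\in X}b_p. \tag{8}$$

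**Proof.** Suppose (8) holds, and let $p\in X\setminus Y$. If $Y$ has a slot on the day of $p$, exchanging the two gives equality in (6). Otherwise, (6) for $g$ supplies a day in $T(Y)\setminus T(X)$, and $q$ is the slot of $Y$ on that day.

Conversely, let $f$ be exchangeable. Call a slot usable if it lies in an admissible pattern. Let $p\ne q$ be usable slots on one day, with admissible patterns $X\ni p$ and $Y\ni q$. Patterns have at most one slot per day, so $q$ is the only possible partner for $p$ in (6). Hence $X-p+q$ and $Y+p-q$ are admissible. The same argument applied to these two patterns shows that (6) holds with equality. The difference $f(X-p+q)-f(X)$ is therefore independent of $X$.

On each day with a usable slot, choose one such slot $p$ as a reference and set $b_p=0$. For the other usable slots $q$ of that day, let $b_q$ be the difference above. Set $b_q=\infty$ for unusable slots. Let $g(F)$ be the value of $f$ on the reference slots of the days in $F$, or $\infty$ if one of these days has none. Replacing slots one at a time proves (8), and $g$ inherits (6) from $f$. □

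The terms $b_p$ are ordinary preferences and domain constraints. By Theorem 1(b), any other dependence of a contract on shift classes makes the problem NP-complete. This proves one direction of the boundary proposed by Smet et al. (2016). The one-week example shows that the other direction fails for general day-level constraints.

## 4. Counter constraints

### 4.1. Multiple shifts, varying demand (range), number of days worked (exact), domain constraints, overlapping day sets (range), optimise preferences and penalties

For each employee $i$, let $\mathcal D_i$ be a family of sets of days. Problem $\mathcal P_{\rm set}$ adds to $\mathcal P_{\rm base}$ the constraints

$$m^l_{iF}\le\sum_{j\in F}\sum_{k\in S}x_{ijk}\le m^u_{iF}\qquad\forall\, i\in E,\ F\in\mathcal D_i. \tag{9}$$

Each count in (9) may also carry a convex penalty, given as a table. Two sets $F,G$ *cross* if $F\cap G$, $F\setminus G$, $G\setminus F$ and $T\setminus(F\cup G)$ are all non-empty. A family without a crossing pair is *cross-free*.

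**Theorem 2.** *Problem $\mathcal P_{\rm set}$ can be solved in polynomial time if every $\mathcal D_i$ is cross-free. For every fixed $T$ and every family $\mathcal D$ that is not cross-free, there are bounds for which feasibility is NP-complete, with all employees sharing $\mathcal D$ and these bounds, and with the shifts part of the input.*

The first part uses the standard flow model for nested and cross-free sets; see Cooper and Živný (2012) and Budish, Che, Kojima, and Milgrom (2013).

**Proof.** By (4), a counter on $F$ can be rewritten as a counter on $T\setminus F$, and convexity is preserved. Do this for all sets containing day 1. No crossing pairs arise and no two sets now cover $T$, so any two are nested or disjoint. Merge duplicates, check counters on the empty set directly, and add $T$ with both bounds equal to $a_i$.

Construct a network with the following arcs:

* from the source to each node $(j,k)$, with the bounds in (3);
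* from $(j,k)$ to a node $(i,j)$ whenever $k\in\bar S_{ij}$, with cost $c_{ijk}$;
* from $(i,j)$ to the node of the smallest set of employee $i$ containing $j$, with capacity one;
* from each set node to the node of the next larger set, or to the sink in the case of $T$, with the bounds and penalty of that set.

Convex penalties are represented by parallel unit arcs. Integer flows correspond to rosters, and an optimal flow can be found in polynomial time (Ahuja, Magnanti, & Orlin, 1993).

Now let $F,G\in\mathcal D$ cross. Require two working days, at most one in $F$ and at most one in $G$, and make all other bounds vacuous. Choose days $p\in F\cap G$, $p'\notin F\cup G$, $q\in F\setminus G$ and $q'\in G\setminus F$. The patterns $\{p,p'\}$ and $\{q,q'\}$ are admissible, but $\{p,q\}$ and $\{p,q'\}$ are not. Thus (6) fails for $p'$, and Theorem 1(b) applies with a single shift class. □

Crossing sets can still be tractable for particular bounds. Suppose three of seven days are worked, with at most two in each of $\{1,2,3\}$, $\{3,4,5\}$ and $\{5,6,7\}$. The admissible patterns are the non-collinear triples of seven suitably placed points in the plane. They form a matroid, so Theorem 1(a) applies.

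### 4.2. Arbitrary intervals of days

Sliding windows generally cross. They can nevertheless be handled with an error of one day, using the rounding of initial intervals due to Knuth (1995) and Doerr, Friedrich, Klein, and Osbild (2006).

**Corollary 3.** *Consider a feasible instance of $\mathcal P_{\rm set}$ without penalties in which all sets are intervals. In polynomial time, one can find a roster that satisfies (2)–(5), costs no more than the optimum, and violates each bound in (9) by at most one.*

**Proof.** Solve the linear relaxation, and let $y_{ij}$ be the fractional number of days worked by employee $i$ in $\{1,\dots,j\}$. Replace (9) by the bounds $\lfloor y_{ij}\rfloor$ and $\lceil y_{ij}\rceil$ on these nested sets. The fractional solution is a flow in the network above, so there is an integer flow of no greater cost. Each initial count changes by less than one, and hence each interval count changes by less than two. The claim follows because the new counts and the bounds are integers. □

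By the one-week example in Section 3.1, the error cannot be removed unless P = NP.

## 5. Succession and series constraints

The preceding reductions use either many shifts or employees who are exempt from the contract. This section fixes the shifts, possibly to a single one, and imposes the same time-invariant rule on everyone.

### 5.1. Fixed shifts, varying demand (range), number of days worked (exact), forbidden and penalised sequences, optimise preferences and penalties

The assignments of an employee form a word over $A=S\cup\{0\}$, where $0$ is a day-off. A *rule* consists of finitely many forbidden words and finitely many penalised words with integer penalties. Let $w\ge2$ be an upper bound on their lengths.

A word $x$ is *legal* if no forbidden word occurs in it on consecutive days. Its penalty $\varphi(x)$ is the total penalty of all occurrences of penalised words in $0^wx0^w$. Days outside the period thus count as days-off for penalties. Problem $\mathcal P_{\rm seq}$ extends $\mathcal P_{\rm base}$ by requiring every employee's word to be legal and adding its penalty to the objective.

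The *transition graph* has the legal words of length $w$ as nodes. It has an arc labelled $b$ from $b_1\cdots b_w$ to $b_2\cdots b_wb$ whenever both are nodes. The rule is *mixing* if

* every letter of $A$ occurs in some node, and
* there is an $N$ such that, for every $m\ge N$, a walk of exactly $m$ arcs leads from any node to any node.

The term is borrowed from symbolic dynamics (Lind & Marcus, 1995). Every rule with penalties only is mixing, as is every set of forbidden successions of two shifts. So are ranges on consecutive days worked and consecutive days-off, provided that one of the two ranges contains more than one value.

A rule is *trivial* if it forbids nothing and, for every length, $\varphi$ is a sum of terms that each depend on one day. The aim is to show that all other mixing rules are NP-hard.

#### 5.1.1. Moves

Fix a mixing rule. For a node $\sigma$ and $n\ge w$, let $L(\sigma,n)$ be the set of legal words of length $n$ that begin and end with $\sigma$. These *loops* correspond to closed walks at $\sigma$ with $n-w$ arcs. Let $\chi(x)$ be the incidence vector of the day–shift pairs of a word $x$, and let $\omega(x)$ be its number of working days.

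A cost vector $c$ assigns a cost to each letter on each day. Costs of days-off can be eliminated by subtracting a constant on each day, so cost vectors are ordinary preferences.

A *move* is a pair of distinct loops $x,y\in L(\sigma,n)$ that are the only minimisers of $\varphi+c$ on $L(\sigma,n)$ for some $c$. Its *support* is the set of day–shift pairs on which $\chi(x)$ and $\chi(y)$ differ. It is *balanced* if $\omega(x)=\omega(y)$.

Consider the polyhedron

$$Q=\operatorname{conv}\{(\chi(x),\varphi(x)):x\in L(\sigma,n)\}+\{(0,\lambda):\lambda\ge0\}.$$

Its vertices correspond to the loops, since distinct binary vectors are in convex position. Its bounded faces correspond to the sets of minimisers of the functions $\varphi+c$. In particular, its bounded edges are the moves.

**Lemma 3.**

*(i) A move whose support has at most $m$ elements changes only days within an interval of $mw$ days.*

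*(ii) If $x$ does not minimise $\omega$ on $L(\sigma,n)$, there is a move $\{x,y\}$ with $\omega(y)<\omega(x)$.*

*(iii) Let $x$ minimise $\varphi+c$, and let $c'$ differ from $c$ only on day $j$. Then some minimiser of $\varphi+c'$ can be reached from $x$ by moves that all change day $j$.*

**Proof.** (i) Suppose the two loops agree on $w$ consecutive days and differ both before and after them. Swapping their tails there gives two further loops with the same combined value of $\varphi+c$. These would also be minimisers, which is impossible. Successive changed days are therefore at most $w$ apart.

(ii) A vertex that does not minimise a linear function on $Q$ has an improving edge. The function $\omega$ is constant on unbounded edges, so this edge is a move.

(iii) Let $c_\lambda=c+\lambda(c'-c)$, and increase $\lambda$ from $0$ to $1$. Suppose the current loop is optimal at $\lambda$ but not just above $\lambda$. Then it does not minimise $c'-c$ on the optimal face for $c_\lambda$. An edge of that face leads to a loop with a smaller value of $c'-c$, and this move must change day $j$. The value of $c'-c$ decreases at each step, so $\lambda=1$ is reached after finitely many moves. □

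**Lemma 4.** *Suppose the support of every unbalanced move has at most $s$ elements. Then $0^w$ is a node, and the support of every move at $0^w$ has at most $2s$ elements.*

**Proof.** Give an arc weight one if its label is a shift, and weight zero otherwise. Let $C$ be a cycle of minimum mean weight $\theta$, with $\pi$ arcs, and let $\sigma$ be a node on it. Some arc is labelled $0$ and every arc lies on a cycle, so $\theta<1$. Define the *excess* of a closed walk as its weight minus $\theta$ times its length. Every excess is non-negative.

Suppose $\theta>0$. Since $\theta\pi$ is an integer, a closed walk of length $1$ modulo $\pi$ has its excess in $\mathbb Z-\theta$, so this excess is positive. Such walks at $\sigma$ exist because the rule is mixing. Let $W$ be one of least excess.

Let $B$ consist of $(s+1)w$ rounds of $C$, and consider the closed walk

$$B\,W\,B\,W\cdots B\,W\,B$$

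with $\pi$ copies of $W$. Its length is divisible by $\pi$ and its excess is positive. Repeating $C$ therefore gives a lighter closed walk of the same length.

By Lemma 3(ii), some move decreases the weight. By Lemma 3(i), this move changes letters within $sw$ consecutive days, and hence arcs within $(s+1)w$ consecutive positions. These positions lie in a single subwalk $BWB$, which is replaced by a lighter closed walk at $\sigma$ of the same length. But $BWB$ has length $1$ modulo $\pi$ and the same excess as $W$. This contradicts the choice of $W$. Thus $\theta=0$, and $0^w$ is a node.

Now take a balanced move $\{x,y\}$ in $L(0^w,n)$. Among the moves in this set with the same difference $\chi(x)-\chi(y)$, choose one with $\omega(x)$ least. Since $x\ne y$, one has $\omega(x)>0=\omega(0^n)$.

The feasible directions of $Q$ at the midpoint of the edge $xy$ are generated by the directions within the two-dimensional faces containing that edge. One of these faces therefore contains a point with smaller $\omega$. This face is bounded, because otherwise its plane would be spanned by the edge and the last coordinate, and $\omega$ would be constant on it.

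The face projects injectively onto a polygon with binary vertices. A plane can be parametrised by two of the coordinates, so this polygon is a triangle or a parallelogram. In a parallelogram, the side opposite $xy$ would be a move with the same difference and fewer working days, contrary to the choice made. The face is thus a triangle $xyz$ with $\omega(z)<\omega(x)$. Both $\{x,z\}$ and $\{y,z\}$ are unbalanced moves, and their supports together cover the support of $\{x,y\}$. □

**Lemma 5.** *Suppose $0^w$ is a node and, for some constant $D$, every move at $0^w$ changes only days within an interval of $D$ days. Then the rule is trivial.*

**Proof.** *Forbidden words.* Suppose some word is forbidden. Then there is a node $\tau^*$ at which some letter labels no outgoing arc. Otherwise every word of length $w$ could be reached from $0^w$.

A *ranking* $\rho$ is a linear order on $A$. For a node $\tau$, let $\tau\rho$ be the node reached along the outgoing arc with the best-ranked label.

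Given rankings $\rho_1,\dots,\rho_m$, consider $L(0^w,n)$ with $n=w+m+N$. Use $\rho_i$ on day $w+i$ and a fixed ranking on all other days. Let the letter of rank $r$ on day $j$ cost $r\Lambda^{n+1-j}$. For large $\Lambda$, the unique minimiser of $\varphi+c$ is the lexicographically best loop. Every node can return to $0^w$ in $N$ steps, so this loop is at the node $0^w\rho_1\cdots\rho_m$ after $m$ arcs.

Changing $\rho_i$ changes costs only on day $w+i$. By Lemma 3(iii), it changes the minimiser only before day $w+i+D$. The node reached after $m$ arcs consists of days $m+1,\dots,m+w$. Taking $h=w+D$ and $m=N+h$, this node is therefore independent of $\rho_1,\dots,\rho_N$. Every node has the form $0^w\rho_1\cdots\rho_N$ for suitable rankings. Hence

$$\text{for all rankings }\rho_1,\dots,\rho_h,\text{ the node }\tau\rho_1\cdots\rho_h\text{ does not depend on }\tau. \tag{10}$$

In the terminology of Perles, Rabin, and Shamir (1963), this automaton is definite.

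Now let $h$ be the least integer satisfying (10). There is more than one node, so $h\ge1$. Fix $\rho_2,\dots,\rho_h$ and put $\nu(\rho)=\tau\rho\rho_2\cdots\rho_h$, which is independent of $\tau$.

Two rankings that select the same letter at some node have the same value of $\nu$. Every letter labels some arc, so $\nu(\rho)$ depends only on the best letter $a$ of $\rho$. Write it as $\nu(a)$. If $a$ is unavailable at $\tau^*$ and $b$ is available, then a ranking that starts with $a,b$ selects $b$ there. Thus $\nu(a)=\nu(b)$. Letters of both kinds exist, so $\nu$ is constant.

Every node has the form $\tau\rho$. It follows that (10) also holds for $h-1$, a contradiction. No word is therefore forbidden.

*Penalties.* Write the indicator of each occurrence of a penalised word as a product of letter indicators. Replace the indicator of a day-off by one minus the sum of that day's shift indicators, and expand. This gives

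$$\varphi(x)=\varphi(0^n)+\sum_P J(P),$$

where $P$ ranges over the non-empty sets of day–shift pairs of $x$. Because of the padding by days-off, $J(P)$ depends only on $P$ up to translation. It vanishes unless $P$ fits within $w$ days.

Suppose the rule is not trivial. Then $J(P)\ne0$ for some $P$ with $|P|\ge2$. Choose such a $P$ with the largest distance $r$ between its first and last day and, subject to this, with the fewest elements. Let $k$ and $k'$ be its first and last shift. Let $u$ be the word of length $r-1$ given by its inner pairs, with days-off elsewhere. Consider the loops

$$0^w\,y_1\,u\,y_2\,u\cdots u\,y_m\,0^w,\qquad y_1,\dots,y_m\in A.$$

By the maximality of $r$, their penalty is a sum of terms depending on at most one $y_i$, plus $\sum_i I(y_i,y_{i+1})$. Here $I(l,l')$ is the sum of $J$ over the sets that have end shifts $l,l'$ at distance $r$ and whose inner pairs are among those of $P$. It is zero if an argument is $0$. By the minimality of $|P|$, one has $I(k,k')=J(P)\neq0$.

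Restrict each $y_i$ to two letters as follows.

* If $I(l,l)\ne0$ for some shift $l$, use $\{0,l\}$ throughout.
* Otherwise, if $I(k',k)\ne0$, alternate between $\{0,k\}$ and $\{0,k'\}$.
* Otherwise, use $\{k,k'\}$ throughout. In this case $k\ne k'$.

Encode the choice of $y_i$ by a bit $z_i$. In each case, $I(y_i,y_{i+1})$ equals $\gamma_i[z_i\ne z_{i+1}]$ with $\gamma_i\ne0$, up to terms depending on at most one bit. Reversing the encoding of $z_{i+1}$ reverses the sign of $\gamma_i$, so the encodings can be chosen from left to right to make all $\gamma_i$ positive.

Choose costs that cancel the single-bit terms and make all other letters prohibitively expensive. The only minimisers are then the two loops in which all bits are equal. They form a move that changes $m$ days, which is a contradiction for $m>D$. □

**Lemma 6.** *Every non-trivial mixing rule has an unbalanced move whose support contains the same shift on two different days.*

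**Proof.** Otherwise the support of every unbalanced move has at most $s$ elements. Lemmas 4 and 3(i) then give the hypothesis of Lemma 5 with $D=2sw$, so the rule is trivial. □

#### 5.1.2. Classification

**Theorem 3.** *Fix a non-empty set of shifts and a mixing rule. If the rule is trivial, $\mathcal P_{\rm seq}$ can be solved in polynomial time. Otherwise it is NP-hard, even without domain constraints.*

**Proof.** The penalties of a trivial rule can be absorbed into the preferences, which leaves $\mathcal P_{\rm base}$.

For a non-trivial rule, take a move $\{x,y\}\subseteq L(\sigma,n)$ and a shift $k$ as in Lemma 6, with a rational cost vector $c$ defining the move. These objects depend only on the rule. Put $v_j=\chi(x)_{jk}-\chi(y)_{jk}$. Let $\alpha<\beta$ be the first and last positions with $v_j\ne0$, and let $\delta=\beta-\alpha$.

*Employees.* Given a 3DM instance, divide the scheduling period into zones of $3n+2N$ days, one per triple and one per element. The $(n+N)$th day of a zone is its reference day. It is denoted by $j_\mu$ for a triple $\mu$ and by $j_u$ for an element $u$.

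For each triple $\mu=(u_1,u_2,u_3)$, create three employees $(\mu,1)$, $(\mu,2)$ and $(\mu,3)$. Each has two *stretches* of $n$ days, placed as in Table 2.

**Table 2.** Placement of the stretches.

| Employee | First stretch | Second stretch |
|---|---|---|
| $(\mu,1)$ | position $\beta$ on day $j_\mu$ | position $\alpha$ on day $j_{u_1}$ |
| $(\mu,2)$ | position $\alpha$ on day $j_\mu$ | position $\alpha$ on day $j_{u_2}$ |
| $(\mu,3)$ | position $\alpha$ on day $j_\mu+\delta$ | position $\alpha$ on day $j_{u_3}$ |

At least $N$ days separate the two stretches of an employee. Since the rule is mixing, a legal word for the whole period with $x$ in both stretches can be constructed in polynomial time. Fix one such word for each employee.

*Costs.* Charge $c$ on both stretches. In addition, charge a large amount for deviating from the fixed word outside the stretches, or on the first or last $w$ days of a stretch. An amount of order $t$ suffices to exclude such deviations from any minimiser.

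Without deviations, each stretch may hold any loop of $L(\sigma,n)$. The employee's cost is then a constant plus the values of $\varphi+c$ on the two loops. Among all legal words, it is thus minimised exactly by the four words with $x$ or $y$ in each stretch.

Let $a_i$ be the number of working days when one stretch holds $x$ and the other holds $y$. Since $\omega(x)\ne\omega(y)$, only these two of the four words satisfy (4). Take the sum of the employees' minima as the cost bound. A roster meets this bound exactly when every employee uses one of these two words.

*Demand.* Describe the choices by bits $z_{\mu r}$. Let $z_{\mu2}=1$ mean that the first stretch of $(\mu,2)$ holds $x$. For $r=1,3$, let $z_{\mu r}=1$ mean that the first stretch holds $x$ if $v_\alpha\ne v_\beta$, and that it holds $y$ if $v_\alpha=v_\beta$.

Recall that $v_\alpha,v_\beta\in\{-1,1\}$ and that $v$ vanishes outside $[\alpha,\beta]$. Up to known constants, the number of employees on shift $k$ is therefore

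$$v_\alpha(z_{\mu2}-z_{\mu1})\ \text{ on day }j_\mu,\qquad v_\beta(z_{\mu2}-z_{\mu3})\ \text{ on day }j_\mu+\delta,$$

$$\pm\sum_{\mu\ni u}z_{\mu r}\ \text{ on day }j_u,\quad u\in U_r.$$

Exact demands for shift $k$ on these days can thus express

$$z_{\mu1}=z_{\mu2}=z_{\mu3}\quad\forall\,\mu\in M,\qquad\qquad \sum_{\mu\ni u}z_{\mu r}=1\quad\forall\, r,\ u\in U_r. \tag{11}$$

Give all other day–shift pairs the range $[0,e]$. The solutions of (11) are precisely the perfect matchings, and the construction has polynomial size. □

In particular, adding one forbidden shift succession, or one soft limit on consecutive working days, makes the base model NP-hard. The reduction uses individual preferences, so it is consistent with the polynomial cases of Lau (1996) and Nießen and Paschmanns (2024).

The mixing condition cannot simply be omitted. With one shift and a rigid cycle of four days on and three days off, a long period admits only seven words. One can then enumerate how many employees use each word and solve a transportation problem for each choice.

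## 6. Conclusions and future research

When the number of working days is prescribed and the shifts are part of the input, the exchange inequality determines which contracts can be added to the model of Smet et al. (2016). Every fixed contract gives either a polynomially solvable problem or an NP-complete one. For counters with arbitrary bounds, disjointness can be weakened to cross-freeness and no further, unless P = NP. For a fixed set of shifts, with preferences and ranged demand, every non-trivial mixing rule on successions and series is NP-hard.

Three questions remain open. The first is to classify rules when the number of working days is unconstrained. The second is to extend Theorem 3 to rules that repeat weekly rather than daily, where weekly counters provide non-trivial tractable cases. The third is to decide which mixing rules are already hard for feasibility, without preferences.
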